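# An Asymptotically Sharp High Order D-RIP Condition for Separating Sparse Signals from Sparse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x$ be $k$-sparse under a tight frame and let $y=Ax+e_1+e_2$, where $e_1$ is bounded and $e_2$ is $s$-sparse under a second tight frame. One can recover $x$ by applying the analysis Lasso to $\Phi=[A\ \ I]$. When the noise level is half of the regularization parameter, the best known condition on the order $t(k+s)$ restricted isometry constant of $\Phi$ is $\delta_{t(k+s)}<\sqrt{(t-1)/(t+8)}$. It makes no use of the identity block. For every $t>1$ we give an explicit sufficient condition that does. It equals the known one when $s/k\le\sqrt{(t+8)/(t-1)}$ and is strictly weaker beyond this ratio. For $t\ge3$ at every noise level below the regularization parameter, and for $t\ge2$ when $e_1=0$, we prove that our bound is optimal up to $O(1/(k+s))$. In particular, when $e_1=0$ and $k+s\to\infty$, the sharp bound on $\delta_{2(k+s)}$ is $1/\sqrt2$ for $s\le\sqrt2\,k$, is larger for every greater ratio, and tends to $4/5$ as $s/k\to\infty$.

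**Index Terms**

Compressed sensing, sparse noise, analysis Lasso, restricted isometry property, sharp threshold, tight frame.

## I. Introduction

In many applications of compressed sensing, a few measurements are grossly wrong while the others carry only small errors [1]–[3]. This is modelled by
$$y=Ax+e_1+e_2,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is known, $e_1$ is bounded noise and $e_2$ is sparse noise of arbitrary size. Sparsity is measured with two tight frames $D_1\in\mathbb R^{n\times d_1}$ and $D_2\in\mathbb R^{m\times d_2}$, which satisfy $D_1D_1^\top=I_n$ and $D_2D_2^\top=I_m$. We assume that $D_1^\top x$ is nearly $k$-sparse and $D_2^\top e_2$ is nearly $s$-sparse. Put
$$\Phi=\begin{bmatrix}A&I_m\end{bmatrix},\qquad \nu=\begin{bmatrix}x\\ e_2\end{bmatrix},\qquad W=\begin{bmatrix}D_1&0\\0&D_2\end{bmatrix}.\tag{2}$$
Lin and Li [4] studied the unconstrained separation approach
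$$\min_{\tilde\nu\in\mathbb R^{n+m}}\ \lambda\|W^\top\tilde\nu\|_1+\frac12\|\Phi\tilde\nu-y\|_2^2\tag{3}$$
with $\lambda>0$. Its constrained counterpart, which goes back to [2], [3] when $W=I$, is
$$\min_{\tilde\nu\in\mathbb R^{n+m}}\ \|W^\top\tilde\nu\|_1\quad\text{subject to}\quad\|\Phi\tilde\nu-y\|_2\le\varepsilon.\tag{4}$$
In both cases the first $n$ entries of a solution $\hat\nu$ form the estimate $\hat x$. For (3), the bounded noise is required to satisfy
$$\|W^\top\Phi^\top e_1\|_\infty\le\theta\lambda\tag{5}$$
for some $\theta\in[0,1)$. The usual choice is $\theta=1/2$, and $\theta=0$ means that $e_1=0$. Guarantees are stated through the restricted isometry property adapted to a frame (D-RIP) [5].

**Definition 1.** *The constant $\delta_N$ is the least $\delta\ge0$ such that*
$$\big|\|\Phi Wv\|_2^2-\|Wv\|_2^2\big|\le\delta\|Wv\|_2^2\tag{6}$$
*for every $N$-sparse $v\in\mathbb R^{d_1+d_2}$.*

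For $\theta=1/2$, stable recovery by (3) was proved under $\delta_{3(k+s)}<1/4$ in [4] and under $\delta_{2(k+s)}<0.2$ in [6]. Ge, Wen, Chen, Weng and Lai [7, Theorem 4] improved both conditions to
$$\delta_{t(k+s)}<\sqrt{\frac{t-1}{t+8}},\qquad t>1.\tag{7}$$
For (4), the results of [8], [9] give the condition $\delta_{t(k+s)}<\sqrt{(t-1)/t}$ for $t\ge4/3$, and this is sharp over all matrices [8], [10]. The Lasso attains the same threshold when the noise is measured in $\ell_2$ [11] or when $\lambda$ is sufficiently large [12]. Weighted versions of (4) have been analyzed with a different, two-level constant in [13], [14].

The conditions on $\delta_{t(k+s)}$ above treat $\Phi$ as an arbitrary matrix, although its second block is an exact isometry. In coherence based theory, such structure is known to improve recovery conditions [15], [16]. This suggests a question which, to our knowledge, has not been studied:

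*Does the identity block change the sharp bound on $\delta_{t(k+s)}$, or does a corrupted measurement always cost as much as a nonzero coefficient of the signal?*

The following definition makes the question precise.

**Definition 2.** *Given $k,s,t,\theta$, the threshold $\delta^*$ is the supremum of all $\delta$ with the following property. There is a finite $C$, depending only on $\delta,k,s,t,\theta$, such that every solution of (3) satisfies $\|\hat x-x\|_2\le C\lambda$ whenever $\delta_{t(k+s)}\le\delta$, $\|D_1^\top x\|_0\le k$, $\|D_2^\top e_2\|_0\le s$ and (5) holds.*

Our answer is expressed through an explicit number $\Lambda$, defined in (10), which depends on $t$, $\theta$ and $s/k$. The contributions are the following.

- For all $t>1$ and $\theta\in[0,1)$, the condition $\delta_{t(k+s)}<1/\Lambda$ guarantees stable recovery by (3) (Theorem 1). For $\theta=1/2$ it coincides with (7) when $s/k\le\sqrt{(t+8)/(t-1)}$ and is strictly weaker otherwise. For (4), we improve on $\sqrt{(t-1)/t}$ when $s/k>\sqrt{t/(t-1)}$ (Corollary 1).
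- If $t\ge3$, or if $t\ge2$ and $\theta=0$, then $\delta^*=1/\Lambda+O(1/(k+s))$ (Theorem 2). In this range, the identity block is asymptotically of no help up to a critical ratio $s/k$ and helps at every larger ratio.
- For $t=2$ and $\theta=1/2$, the constant $1/\sqrt{10}$ of [7] equals $\delta^*$ when $s\le2k$ and is smaller than $\delta^*$ when $s>\sqrt{10}\,k$. Moreover, $\delta^*\to1/3$ as $s/k\to\infty$ (Theorem 3).

*Notation:* Throughout, $k,s\ge1$ are integers, $K=k+s$, $tK$ is an integer, and $r=(t-1)K$. For a vector $v$ and an index set $S$, $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The vector $v_{-\max(k)}$ is obtained from $v$ by setting its $k$ largest entries in magnitude to zero. We write $\mathbf 1$ for the vector of ones and $\preceq$ for the positive semidefinite order.

Section II collects four lemmas. The theorems are stated in Section III and proved in Section IV. Section V concludes, and the appendices contain the proofs of the new lemmas.

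## II. Technical lemmas

We begin with the polytope lemma of Cai and Zhang [8, Lemma 1.1].

**Lemma 1.** *Let $\alpha>0$ and let $j$ be a positive integer. If $\|v\|_\infty\le\alpha$ and $\|v\|_1\le j\alpha$, then $v$ is a finite convex combination of $j$-sparse vectors $z$ with $\operatorname{supp}(z)\subseteq\operatorname{supp}(v)$ and $\|z\|_\infty\le\alpha$.*

To define $\Lambda$, set
$$a=\frac{1+\theta}{1-\theta},\quad \xi=a\sqrt{\frac kr},\quad \eta=a\sqrt{\frac sr},\quad \chi=\sqrt{\xi^2+\eta^2}=\frac a{\sqrt{t-1}},\quad \Lambda_0=\sqrt{1+\chi^2},\tag{8}$$
and consider the quadratic form
$$F(U,V,B)=U^2+V^2+B(\xi U+\eta V).\tag{9}$$
Then $\Lambda$ is given by
$$\frac{1+\Lambda}2=\max\Big\{F(U,V,B):\ U^2+V^2+B^2\le1,\ \ V^2\le\frac12\Big\}.\tag{10}$$
Without the constraint $V^2\le1/2$ one would obtain $\Lambda_0$. The number $1/\Lambda_0=\sqrt{(t-1)/(t-1+a^2)}$ is the bound in [7, Lemma 3], and it gives (7) for $\theta=1/2$. Thus the constraint $V^2\le1/2$ carries the whole effect of the identity block.

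**Lemma 2.** *The maximum in (10) is attained at a point with $U,V,B>0$ and*
$$U^2+V^2+B^2=1,\qquad \frac{U^2}k\ge\frac{V^2}s,\qquad B^2\le\frac12,\tag{11}$$
*for which the following statements hold.*

*(i) If $s\le\Lambda_0k$, then $\Lambda=\Lambda_0$ and $\dfrac{U^2}k=\dfrac{V^2}s=\dfrac{1+1/\Lambda_0}{2K}$.*

*(ii) If $s>\Lambda_0k$, then $V^2=1/2$, $1<\Lambda<\Lambda_0$ and*
$$\Lambda=\max_{0\le\varphi\le\pi/2}\big\{\sin^2\varphi+(\xi\sin\varphi+\eta)\cos\varphi\big\}.\tag{12}$$

*(iii) If $t\ge3$, or if $t\ge2$ and $\theta=0$, then $V^2/s\ge2B^2/r$.*

*Proof.* See Appendix A. □

The next lemma is the main step toward the sufficient condition. It plays the role of [7, Lemma 3], with $1/\Lambda$ in place of $1/\Lambda_0$.

**Lemma 3.** *Let $T_1$ index at most $k$ of the first $d_1$ columns of $W$, let $T_2$ index at most $s$ of the last $d_2$ columns, and put $T=T_1\cup T_2$. Suppose that $h\in\mathbb R^{n+m}$ and that $g=W^\top h$ satisfies*
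$$\|g_{T^c}\|_1\le a\|g_T\|_1+\beta\tag{13}$$
*for some $\beta\ge0$. If $\delta>0$ and $\delta_{tK}\le\delta<1/\Lambda$, then*
$$\|h\|_2\le\frac{2(1+\chi)}{1-\delta\Lambda}\Big((1+\chi)\|\Phi h\|_2+\frac\beta{\sqrt r}\Big).\tag{14}$$

*Proof.* See Appendix B. □

Counterexamples must have the form $[A\ \ I]$. The last lemma reduces their construction to that of a Gram matrix with one prescribed block. Here and in Sections IV-B and IV-C, the coordinates of $\mathbb R^{K+L}$ are divided into consecutive sets $T_1,T_0,T_2$ of sizes $k,L,s$, and $T=T_1\cup T_2$.

**Lemma 4.** *Let $G$ be a positive semidefinite matrix of order $K+L$ such that*

*(G1) the principal submatrix of $G$ on $T_2$ is $I_s$;*

*(G2) $|\langle p,(G-I)p\rangle|\le\delta\|p\|_2^2$ for every $tK$-sparse $p$;*

*(G3) $Gh=0$ for a vector $h$ with positive entries and $\|h_{T_0}\|_1<a\|h_T\|_1$.*

*Then $\delta^*\le\delta$. If $\theta=0$, then for every $\delta'>\delta$ there is also an instance of (1) with $\delta_{tK}\le\delta'$, a $k$-sparse $x$, an $s$-sparse $e_2$ and $e_1=0$, for which no solution of (4) with $\varepsilon=0$ has $\hat x=x$. All these examples can be chosen with $W=I$ and $m<n$.*

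*Proof.* See Appendix C. □

## III. Main results

### A. A sufficient condition that uses the identity block

Write
$$\sigma=\|(D_1^\top x)_{-\max(k)}\|_1+\|(D_2^\top e_2)_{-\max(s)}\|_1 .$$

**Theorem 1.** *Let $t>1$ and $\theta\in[0,1)$. Suppose that (5) holds and that, for some $\delta>0$,*
$$\delta_{t(k+s)}\le\delta<\frac1\Lambda.\tag{15}$$
*Then, with $C=2(1+\chi)^2/(1-\delta\Lambda)$, every solution of (3) satisfies*
$$\|\Phi(\hat\nu-\nu)\|_2\le4C\sqrt K\lambda+\frac{3\sigma}{\sqrt K},\tag{16}$$
$$\|\hat x-x\|_2\le\|\hat\nu-\nu\|_2\le4C^2\sqrt K\lambda+\frac{5C\sigma}{\sqrt K}.\tag{17}$$

**Corollary 1.** *Let $t>1$ and compute $\Lambda$ and $C$ with $\theta=0$. If (15) holds and $\|e_1\|_2\le\varepsilon$, then every solution of (4) satisfies $\|\hat x-x\|_2\le2C(\varepsilon+\sigma/\sqrt K)$.*

*Proof.* Both statements are proved in Section IV-A. □

The improvement over [7] is in the condition (15). We have not optimized the error constants and do not claim that they are smaller.

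By Lemma 2, the bound $1/\Lambda$ exceeds $1/\Lambda_0$ exactly when $s>\Lambda_0k$. As $s/k\to\infty$, we have $\xi\to0$ and $\eta\to\chi$, so (12) gives
$$\frac1\Lambda\longrightarrow\begin{cases}\dfrac{4(t-1)}{4(t-1)+a^2},& t\ge1+a^2/4,\\[3mm] \dfrac{\sqrt{t-1}}a,&1<t\le1+a^2/4.\end{cases}\tag{18}$$
Table I lists some values.

**Table I.** The bound $1/\Lambda$, rounded to three decimals. The column $s\le\Lambda_0k$ is also the previously known bound for every ratio.

| $t$ | $\theta$ | critical ratio $\Lambda_0$ | $s\le\Lambda_0k$ | $s=10k$ | $s=100k$ | $s/k\to\infty$ |
|---|---|---|---|---|---|---|
| 2 | 0 | 1.414 | 0.707 | 0.735 | 0.774 | 0.800 |
| 3 | 0 | 1.225 | 0.816 | 0.842 | 0.871 | 0.889 |
| 2 | 1/2 | 3.162 | 0.316 | 0.320 | 0.331 | 0.333 |
| 3 | 1/2 | 2.345 | 0.426 | 0.437 | 0.460 | 0.471 |

### B. Sharpness of the condition

**Theorem 2.** *Suppose that $t\ge3$ and $\theta\in[0,1)$, or that $t\ge2$ and $\theta=0$. Then, for all $k,s\ge1$,*
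$$\frac1\Lambda\le\delta^*\le\frac1{\Lambda-1/r}.\tag{19}$$
*When $\theta=0$, no bound on $\delta_{tK}$ larger than the right-hand side of (19) guarantees exact recovery by (4) with $\varepsilon=0$.*

*Proof.* See Section IV-B. □

Since $\Lambda>1$, the two ends of (19) differ by at most $1/(r-1)$. For a fixed ratio $s/k$, the threshold therefore converges to $1/\Lambda$ as $k+s\to\infty$. This is the sense in which the bound of [8] is sharp for general matrices. In the range of Theorem 2, the transition at $s=\Lambda_0k$ is thus a property of the problem and not of our proof.

### C. The case $t=2$ and $\theta=1/2$

This case is emphasized in [6], [7] and is not covered by Theorem 2. Two further constructions give the following result.

**Theorem 3.** *Let $t=2$ and $\theta=1/2$.*

*(i) If $s\le2k$, then $\delta^*=1/\sqrt{10}$.*

*(ii) For all $k,s\ge1$, we have $1/\Lambda\le\delta^*\le(9-1/K)^{-1/2}$. In particular, $\delta^*>1/\sqrt{10}$ if $s>\sqrt{10}\,k$, and $\delta^*\to1/3$ as $s/k\to\infty$.*

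*Proof.* See Section IV-C. □

## IV. Proofs

### A. Proofs of Theorem 1 and Corollary 1

*Proof.* Let $T_1$ and $T_2$ be the positions in $W^\top\nu$ of the $k$ largest entries of $D_1^\top x$ and the $s$ largest entries of $D_2^\top e_2$ in magnitude. Put $T=T_1\cup T_2$, $h=\hat\nu-\nu$ and $g=W^\top h$. The triangle inequality gives
$$\|W^\top\nu\|_1-\|W^\top\hat\nu\|_1\le\|g_T\|_1-\|g_{T^c}\|_1+2\sigma.\tag{20}$$
For a solution of (3), we therefore have
$$\begin{aligned}\frac12\|\Phi h\|_2^2&\overset{(a)}\le\langle W^\top\Phi^\top e_1,g\rangle+\lambda\big(\|W^\top\nu\|_1-\|W^\top\hat\nu\|_1\big)\\&\overset{(b)}\le\lambda\big((1+\theta)\|g_T\|_1-(1-\theta)\|g_{T^c}\|_1+2\sigma\big),\end{aligned}\tag{21}$$
where (a) compares the objective values at $\hat\nu$ and $\nu$ and uses $WW^\top=I$, and (b) uses (5) and (20). Hence (13) holds with $\beta=2a\sigma$. Since $a/\sqrt r=\chi/\sqrt K$, Lemma 3 yields
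$$\|h\|_2\le C\Big(\|\Phi h\|_2+\frac{2\sigma}{\sqrt K}\Big).\tag{22}$$
Inserting $\|g_T\|_1\le\sqrt K\|h\|_2$ and (22) into (21), we get
$$\|\Phi h\|_2^2\le4C\sqrt K\lambda\|\Phi h\|_2+(8C+4)\lambda\sigma.$$
An inequality $z^2\le c_1z+c_2$ with $c_1>0$ and $c_2\ge0$ implies $z\le c_1+c_2/c_1$. As $C\ge1$, this proves (16). Then (17) follows from (22).

For a solution of (4), the left-hand side of (20) is nonnegative and $\|\Phi h\|_2\le2\varepsilon$. So (13) holds with $a=1$ and $\beta=2\sigma$, and (22) proves Corollary 1. □

### B. Proof of Theorem 2

The lower bound in (19) follows from Theorem 1. For the other assertions we construct a matrix $G$ to which Lemma 4 applies. The examples in [8], [10] have as Gram matrix a multiple of the projection onto $h^\perp$. We subtract from such a matrix a correction that enforces (G1), and show that the restricted isometry bound survives.

*Proof.* Take $U,V,B$ from Lemma 2 and put $b=B/\sqrt r$. Let $h$ equal $U/\sqrt k$ on $T_1$, $b$ on $T_0$ and $V/\sqrt s$ on $T_2$. Here $L=|T_0|$ is the largest integer with
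$$Lb<a\|h_T\|_1=\sqrt r\,(\xi U+\eta V).\tag{23}$$
By (11) and Lemma 2(iii),
$$h_i^2\ge2b^2\qquad\text{for all }i\in T,\tag{24}$$
and in particular $L\ge1$. Define $\delta$ by $1/\delta=2\|h\|_2^2-1$. The maximality of $L$ gives $Lb^2\ge B(\xi U+\eta V)-B^2/r$. Together with $B^2\le1/2$, this shows that
$$\frac1\delta\ge2F(U,V,B)-1-\frac1r=\Lambda-\frac1r>0.\tag{25}$$

For an index set $S$, let $P_S$ be the orthogonal projection onto the vectors that are supported on $S$ and have sum zero. Let $q$ be the unit vector with
$$q_i=\sqrt{\frac s{kK}}\ \ (i\in T_1),\qquad q_i=0\ \ (i\in T_0),\qquad q_i=-\sqrt{\frac k{sK}}\ \ (i\in T_2).\tag{26}$$
Define
$$\kappa=\max\Big\{1-\frac s{\Lambda_0k},0\Big\},\qquad Q=P_{T_2}+\kappa qq^\top,\qquad G=(1+\delta)I-2\delta hh^\top-\delta Q.$$
Put $S=T$ if $s\le\Lambda_0k$, and $S=T_2$ otherwise. In both cases Lemma 2 shows that $h$ is constant on $S$. Moreover, $0\preceq Q\preceq P_S$, because $P_Tq=q$, $P_{T_2}q=0$, $0\le\kappa\le1$, and $\kappa=0$ in the second case.

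It follows that $Qh=0$, and hence $Gh=(1+\delta-2\delta\|h\|_2^2)h=0$. With (23), this is (G3). On $h^\perp$ we have $G=(1+\delta)I-\delta Q\succeq I$, so $G$ is positive semidefinite.

Next we verify (G1). In both cases of Lemma 2, $2V^2+\kappa k/K=1$. If $p$ is supported on $T_2$ and has sum $\Sigma$, then
$$2\langle h,p\rangle^2+\langle p,Qp\rangle=\|p\|_2^2+\frac{\Sigma^2}s\Big(2V^2-1+\frac{\kappa k}K\Big)=\|p\|_2^2.$$
Thus $\langle p,Gp\rangle=\|p\|_2^2$, which proves (G1).

Since $G\preceq(1+\delta)I$, property (G2) reduces to the inequality
$$2\langle h,p\rangle^2\le2\|p\|_2^2-\langle p,Qp\rangle\tag{27}$$
for $tK$-sparse $p$. Let $\Omega=\operatorname{supp}(p)$, $j=|\Omega\cap S|$, $\ell=(j+|S|)/2$ and $\Sigma=\sum_{i\in S}p_i$. Then
$$2\|p\|_2^2-\langle p,Qp\rangle\overset{(a)}\ge2\|p_{S^c}\|_2^2+\|p_S\|_2^2+\frac{\Sigma^2}{|S|}\overset{(b)}\ge2\Big(\|p_{S^c}\|_2^2+\frac{\Sigma^2}\ell\Big).\tag{28}$$
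Here (a) uses $Q\preceq P_S$. Step (b) is trivial if $j=0$. Otherwise it follows from $\|p_S\|_2^2\ge\Sigma^2/j$ and $1/j+1/|S|\ge2/\ell$.

As $h$ equals $V/\sqrt s$ on $S$, the Cauchy–Schwarz inequality gives
$$\langle h,p\rangle^2\le\Big(\|h_{\Omega\setminus S}\|_2^2+\frac{\ell V^2}s\Big)\Big(\|p_{S^c}\|_2^2+\frac{\Sigma^2}\ell\Big).\tag{29}$$
Set $\omega_i=h_i^2/2$ for $i\in S$ and $\omega_i=h_i^2$ otherwise. Then $\omega_i=b^2$ on $T_0$, while $\omega_i\ge b^2$ on $T$ by (24). Since $|\Omega|\le K+r$, the first factor in (29) equals
$$\frac12\|h_S\|_2^2+\sum_{i\in\Omega}\omega_i\le\frac12\|h_S\|_2^2+\sum_{i\in T}\omega_i+rb^2=U^2+V^2+B^2=1.$$
So (28) and (29) imply (27). Lemma 4 and (25) complete the proof. □

### C. Proof of Theorem 3

*Proof.* Here $a=3$ and $\Lambda_0=\sqrt{10}$. The lower bounds on $\delta^*$ follow from Theorem 1 and Lemma 2.

(i) Fix $\delta\in(1/\sqrt{10},\,0.317)$ and put
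$$L=K+\lceil7K/2\rceil,\qquad \zeta=\frac K{\delta(L-K)}.$$
Since $K\ge2$, we have $7/2\le(L-K)/K\le11/3$, and hence $0.86\le\zeta\le0.91$. For $p\in\mathbb R^{K+L}$, write
$$X=\frac1{\sqrt K}\sum_{i\in T}p_i,\quad Y=\frac1{\sqrt K}\sum_{i\in T_0}p_i,\quad R_1=\|p_T\|_2^2-X^2,\quad R_0=\|p_{T_0}\|_2^2-Y^2.$$
With $q$ as in (26), define the symmetric matrix $G$ by
$$\langle p,Gp\rangle=R_1+\frac{\delta^2s}k\langle p,q\rangle^2+(1+\delta\zeta)\Big(\|p_{T_0}\|_2^2-\frac KLY^2\Big)+\big(\sqrt{1-\delta^2}\,X-\delta Y\big)^2.\tag{30}$$
All four terms are nonnegative. They all vanish at the vector $h$ that equals $1$ on $T$ and is constant on $T_0$ with sum $K\sqrt{1-\delta^2}/\delta<3K$. This gives (G3). If $p$ is supported on $T_2$, then $\langle p,q\rangle^2=kX^2/s$ and (30) equals $\|p\|_2^2$. This gives (G1).

For (G2), note that $(1+\delta\zeta)K/L=\delta\zeta$, $\langle p,q\rangle^2\le R_1$ and $s\le2k$. Therefore, for either choice of sign,
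$$\|p\|_2^2\pm\frac1\delta\langle p,(G-I)p\rangle\ge c_\pm R_1+(1\pm\zeta)R_0+Z_\pm^2,\tag{31}$$
where $c_+=1$, $c_-=1-2\delta$ and $Z_\pm=\sqrt{1\mp\delta}\,X\mp\sqrt{1\pm\delta}\,Y$. We show that the right-hand side is nonnegative when $p$ is $2K$-sparse.

Write $\|p_T\|_0=(1-\mu)K$ with $\mu\in[0,1]$, so that $\|p_{T_0}\|_0\le(1+\mu)K$. By the Cauchy–Schwarz inequality,
$$\mu X^2\le(1-\mu)R_1,\qquad R_0\ge-\frac\mu{1+\mu}Y^2.$$
The case $\mu=0$ is now clear. If $\mu>0$, then
$$(1\pm\delta)Y^2\le\big(\sqrt{1\mp\delta}\,|X|+|Z_\pm|\big)^2\le\Big(\frac{(1\mp\delta)(1-\mu)}{c_\pm\mu}+1\Big)\big(c_\pm R_1+Z_\pm^2\big).$$
It is thus enough to check that
$$(1\pm\zeta)\Big(\frac{(1\mp\delta)(1-\mu)}{c_\pm}+\mu\Big)\le(1\pm\delta)(1+\mu).$$
Both sides are affine in $\mu$. At $\mu=1$ the inequality reads $1\pm\zeta\le2(1\pm\delta)$, which holds. At $\mu=0$ it follows from $1.91\cdot0.684<1.316$ for the upper sign and from $0.14\cdot1.317<0.366\cdot0.683$ for the lower sign. Hence (G2) holds, and Lemma 4 gives $\delta^*\le\delta$. Letting $\delta$ decrease to $1/\sqrt{10}$ proves (i).

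(ii) Let $L=9K-1$, $f_1=\mathbf 1_T/\sqrt K$, $f_0=\mathbf 1_{T_0}/\sqrt L$ and
$$G=I-f_1f_0^\top-f_0f_1^\top.$$
This matrix is positive semidefinite and satisfies (G1). It satisfies (G3) with $h=f_0+f_1$, because $\sqrt L<3\sqrt K$. On a set with $i$ indices in $T$ and $j$ indices in $T_0$, where $i+j\le2K$, the principal submatrix of $G-I$ has norm
$$\sqrt{\frac{ij}{KL}}\le\sqrt{\frac KL}=\Big(9-\frac1K\Big)^{-1/2}.$$
Lemma 4 gives the upper bound, and the limit $1/3$ follows from (18). □

## V. Conclusion

We have shown that the identity block in $[A\ \ I]$ leads to the sufficient condition $\delta_{t(k+s)}<1/\Lambda$. It is weaker than the condition for general matrices exactly when $s>\Lambda_0k$. It is sharp up to $O(1/(k+s))$ for $t\ge3$, and for $t\ge2$ in the absence of bounded noise. Apart from Theorem 3, we have not determined the threshold for $1<t<2$, or for $2\le t<3$ with $\theta>0$. In those ranges we claim only sufficiency.

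## Appendix A
## Proof of Lemma 2

*Proof.* The form $F$ has eigenvalues $1$ and $(1\pm\Lambda_0)/2$. The largest one is simple, and its positive unit eigenvector is given by
$$\frac{U^2}k=\frac{V^2}s=\frac{1+1/\Lambda_0}{2K},\qquad B^2=\frac{1-1/\Lambda_0}2.\tag{32}$$
This point satisfies $V^2\le1/2$ if and only if $s\le\Lambda_0k$. In that case (11) and (i) follow.

Now let $s>\Lambda_0k$. The two maximizers of $F$ on the unit ball are infeasible, so $\Lambda<\Lambda_0$. Taking $V=0$, a small $B>0$ and $U=\sqrt{1-B^2}$ shows that $\Lambda>1$.

Choose a maximizer in (10) with nonnegative coordinates. It has $B>0$ because $\Lambda>1$. It lies on the unit sphere, since otherwise $U$ could be increased. Every local maximum of a quadratic form on the sphere is a global one, so the constraint $V^2\le1/2$ must be active. If $U/\sqrt k<V/\sqrt s$, a small rotation of $(U,V)$ toward the direction $(\xi,\eta)$ would decrease $V$ and increase $F$, which is impossible. This proves $U>0$ and (11). The substitution $U=\sin\varphi/\sqrt2$, $B=\cos\varphi/\sqrt2$ gives (12), and (ii) follows.

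For (iii), observe that $V^2/s\ge1/(2K)$ in both cases. So it suffices to show that $B^2\le(t-1)/4$. For $t\ge3$ this follows from (11). For the remaining case we claim that
$$2B^2\le\Lambda-1.\tag{33}$$
In case (i), this follows from (32). In case (ii), the maximizing $\varphi$ is an interior point, so
$$2\sin\varphi\cos\varphi+\xi\cos^2\varphi=(\xi\sin\varphi+\eta)\sin\varphi.$$
Hence $\xi\sin\varphi+\eta\ge2\cos\varphi$, and $\Lambda\ge1+\cos^2\varphi=1+2B^2$. This proves (33). If $t\ge2$ and $\theta=0$, then $\Lambda\le\sqrt2$, and (33) gives $B^2<1/4\le(t-1)/4$. □

## Appendix B
## Proof of Lemma 3

The decomposition of $g$ below follows [7], [8]. The new ingredient is (40).

*Proof.* Put $\alpha=\|g_{T^c}\|_1/r$ and $T'=\{i\in T^c:|g_i|>\alpha\}$, so that $|T'|<r$. Write
$$g=u+w+g',\qquad u=g_{T_1\cup T'},\quad w=g_{T_2},\quad g'=g_{T^c\setminus T'}.$$
Then $\|g'\|_\infty\le\alpha$ and $\|g'\|_1\le(r-|T'|)\alpha$. By Lemma 1, there is a random vector $z$ with finitely many values and $\mathbb Ez=g'$ that is supported in $T^c\setminus T'$, is $(r-|T'|)$-sparse and satisfies $\|z\|_\infty\le\alpha$. If $\alpha=0$, we take $z=0$. The vector $v=u+w+z$ is $tK$-sparse, and $\mathbb Ev=g$.

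Let $U_0=\|u\|_2$, $V_0=\|w\|_2$ and $\tau=(\mathbb E\|z\|_2^2)^{1/2}$. By Jensen's inequality, (13) and the Cauchy–Schwarz inequality,
$$\|g'\|_2\le\tau\le\frac{\|g_{T^c}\|_1}{\sqrt r}\le\xi U_0+\eta V_0+\frac\beta{\sqrt r}.\tag{34}$$

Consider the symmetric matrix $H=\delta I-W^\top(\Phi^\top\Phi-I)W$. By (6) and $\|Wp\|_2\le\|p\|_2$, its principal submatrix on the random set $\Omega=\operatorname{supp}(v)$ satisfies
$$0\preceq H_\Omega\preceq2\delta I.\tag{35}$$
The first $n$ entries of $Ww$ vanish, so $\|\Phi Ww\|_2=\|Ww\|_2$. This and $Wg=h$ give
$$\langle w,Hw\rangle=\delta V_0^2,\qquad Hg=(1+\delta)g-W^\top\Phi^\top\Phi h.\tag{36}$$
With the convention $0/0=0$, define
$$U=\frac{\mathbb E\langle u,Hv\rangle}{(1+\delta)U_0},\quad V=\frac{\mathbb E\langle w,Hv\rangle}{(1+\delta)V_0},\quad B=\frac{\mathbb E\langle z,Hv\rangle}{(1+\delta)\tau},\quad R=\frac{\sqrt{2\delta\,\mathbb E\langle v,Hv\rangle}}{1+\delta}.$$
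Since $v=u+w+z$, we have
$$\frac{1+\delta}{2\delta}R^2=U_0U+V_0V+\tau B.\tag{37}$$

We first compare $(U,V)$ with $(U_0,V_0)$. Put $\rho=\|\Phi h\|_2$. By (36), the numbers $U_0-U$ and $V_0-V$ are the components of $W^\top\Phi^\top\Phi h/(1+\delta)$ along the orthogonal vectors $u$ and $w$. Every unit vector $p$ in their span is $tK$-sparse, so $|\langle\Phi Wp,\Phi h\rangle|\le\sqrt{1+\delta}\,\rho$. Therefore
$$\sqrt{(U_0-U)^2+(V_0-V)^2}\le\rho.\tag{38}$$

Next we show that $(U,V,B)$ satisfies the constraints of (10), scaled by $R$. The vectors $u,w,z$ are supported in $\Omega$ and are orthogonal for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. Hence
$$U^2+V^2+B^2\overset{(a)}\le\frac{\mathbb E\|(Hv)_\Omega\|_2^2}{(1+\delta)^2}\overset{(b)}\le R^2,\tag{39}$$
where (a) is Bessel's inequality and (b) uses $H_\Omega^2\preceq2\delta H_\Omega$, which follows from (35). Moreover, the Cauchy–Schwarz inequality for the positive semidefinite matrix $H_\Omega$, together with (36), gives
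$$\big(\mathbb E\langle w,Hv\rangle\big)^2\le\mathbb E\langle w,Hv\rangle^2\le\delta V_0^2\,\mathbb E\langle v,Hv\rangle.$$
This implies
$$V^2\le R^2/2.\tag{40}$$

Put $\mathcal E=(1+\chi)\rho+\beta/\sqrt r$. Then
$$\begin{aligned}\frac{1+\delta}{2\delta}R^2&\overset{(a)}\le U^2+V^2+R\rho+|B|\Big(\xi U+\eta V+\chi\rho+\frac\beta{\sqrt r}\Big)\\&\overset{(b)}\le F(U,V,|B|)+R\mathcal E\ \overset{(c)}\le\ \frac{1+\Lambda}2R^2+R\mathcal E.\end{aligned}$$
Here (a) follows from (34) and (37)–(39), (b) uses $|B|\le R$, and (c) follows from (10), (39), (40) and the homogeneity of $F$. Consequently,
$$R\le\frac{2\delta\mathcal E}{1-\delta\Lambda}.$$

Finally, (38) and (39) give $(U_0^2+V_0^2)^{1/2}\le R+\rho$. Using $\|h\|_2=\|g\|_2$ and (34), we obtain
$$\|h\|_2\le(1+\chi)(R+\rho)+\frac\beta{\sqrt r}=(1+\chi)R+\mathcal E\le\frac{(1+\chi)(1+2\delta-\delta\Lambda)}{1-\delta\Lambda}\,\mathcal E.$$
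Since $\Lambda>1$ and $\delta<1$, we have $1+2\delta-\delta\Lambda\le2$, and (14) follows. □

## Appendix C
## Proof of Lemma 4

*Proof.* Fix $\delta'>\delta$ and $\lambda>0$, and take $W=I$. By (G1),
$$G=\begin{bmatrix}G_1&A_0^\top\\A_0&I_s\end{bmatrix},\qquad G_1-A_0^\top A_0\succeq0.$$
For $0<\gamma<\delta'-\delta$, let $A_1=(G_1+\gamma I-A_0^\top A_0)^{1/2}$. Form $A$ by stacking $A_0$ on top of $M$ copies of $A_1/\sqrt M$. Let $\Phi_0$ consist of the first $K+L$ columns of $\Phi=[A\ \ I]$. Then
$$\Phi_0^\top\Phi_0=G_\gamma:=G+\gamma\begin{bmatrix}I&0\\0&0\end{bmatrix},$$
which is positive definite and does not depend on $M$. The other columns of $\Phi$ are orthonormal. Their inner products with the columns of $\Phi_0$ are at most $\|A_1\|_2/\sqrt M$ in magnitude. By (G2), for all large $M$,
$$\delta_{tK}\le\delta+\gamma+\frac{tK\|A_1\|_2}{\sqrt M}\le\delta'.$$

Let $e_1=\theta\lambda\Phi_0G_\gamma^{-1}\mathbf 1$, so that $\Phi_0^\top e_1=\theta\lambda\mathbf 1$. The other entries of $\Phi^\top e_1$ are $\theta\lambda/\sqrt M$ times entries of the vector $[A_1\ \ 0]G_\gamma^{-1}\mathbf 1$, which does not depend on $M$. So (5) also holds for large $M$. For each $\gamma$ we fix such an $M$.

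Extend $h$ by zeros and let $\nu=-\gamma^{-1/2}h_T$. Then $x$ is $k$-sparse and $e_2$ is $s$-sparse. Let $J(g)$ be the objective of (3) at $\nu+g$ minus its value at $\nu$, that is,
$$J(g)=\frac12\|\Phi g\|_2^2-\langle\Phi^\top e_1,g\rangle+\lambda\big(\|\nu+g\|_1-\|\nu\|_1\big).$$
By (G3), as $\gamma\to0$,
$$J(\gamma^{-1/2}h)\le\frac12\|h\|_2^2-\frac{\lambda(1-\theta)}{\sqrt\gamma}\big(a\|h_T\|_1-\|h_{T_0}\|_1\big)\longrightarrow-\infty.\tag{41}$$

On the other hand, split any $g$ into $(g_1,g_2,g_3)$ with $g_1\in\mathbb R^{k+L}$ and $g_2\in\mathbb R^s$. The last two terms of $J$ receive a contribution of at least $(1-\theta)\lambda\|g_3\|_1\ge0$ from $g_3$. Keeping only the first $s$ rows of $\Phi g$, we get
$$\begin{aligned}J(g)&\ge\frac12\|A_0g_1+g_2\|_2^2-2\lambda\big(\|g_1\|_1+\|g_2\|_1\big)\\&\ge-2s\lambda^2-2\lambda\big(\|g_1\|_1+\|A_0g_1\|_1\big).\end{aligned}\tag{42}$$
The last step uses $\|g_2\|_1\le\|A_0g_1+g_2\|_1+\|A_0g_1\|_1$ and $c^2/2-2\lambda|c|\ge-2\lambda^2$. For $g=\hat\nu-\nu$ we have $g_1=\hat x-x$, and $A_0$ does not depend on $\gamma$. Thus (41) and (42) force $\|\hat x-x\|_2\to\infty$ as $\gamma\to0$, while $\lambda$ is fixed. This shows that $\delta^*\le\delta'$. Since $\delta'>\delta$ was arbitrary, $\delta^*\le\delta$.

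If $\theta=0$, build $A$ in the same way with $\gamma=0$, and take $\nu=-h_T$ and $e_1=0$. Then $\Phi h=0$ and $\|\nu+h\|_1<\|\nu\|_1$, so $\nu$ does not solve (4) with $\varepsilon=0$. The only feasible vector whose first block equals $x$ is $\nu$. Hence every solution has $\hat x\ne x$.

It remains to arrange that $m<n$. Take $m'$ large, with $1/\sqrt{m'}\le\delta'/(tK)$. By Hoeffding's inequality and a union bound, there is a matrix $A'$ with $m'$ rows, entries $\pm1/\sqrt{m'}$ and exponentially many columns in $m'$, whose distinct columns have inner products at most $\delta'/(tK)$ in magnitude. By Gershgorin's theorem, $[A'\ \ I]$ has $\delta_{tK}\le\delta'$. Replace $A$ by $\operatorname{diag}(A,A')$ and extend $x,e_1,e_2$ by zeros. The bound on $\delta_{tK}$ and condition (5) are preserved. Both (3) and (4) with $\varepsilon=0$ split into two independent problems, so the failures above persist, and $m<n$ once $m'$ is large enough. □
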